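# Integer Quadratic Programming on Paths and Trees with Small Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Integer Quadratic Programming is NP-hard even when there are no constraints, the minimized objective is strictly convex, every coefficient has absolute value at most three, and the variables interact along a path. In particular, the closest vector problem is NP-hard for tridiagonal integer Gram matrices with entries of absolute value at most six. On trees, coefficients at most two suffice. If linear constraints are allowed, the bounds drop to two on paths and to one on trees of treedepth three. The latter answers a question of Eiben, Ganian, Knop and Ordyniak in the negative, unless P = NP. When all coefficients are counted, including those of linear terms, each of these bounds except possibly the first is optimal unless P = NP.

## Introduction

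Integer Quadratic Programming (IQP) asks for the optimum of a quadratic function over the integer points of a polyhedron. Eiben, Ganian, Knop and Ordyniak (2019) studied it through the *mixed primal graph*, in which two variables are adjacent if they share a constraint or a term of the objective. When domains are bounded, they showed that bounded treewidth of this graph is enough for tractability. When only the coefficients are bounded, their algorithm needs bounded treedepth and an objective with few variables. They asked whether the treedepth of the mixed primal graph and the maximum coefficient would suffice.

Their lower bounds leave room for two improvements. One is to allow objectives with many variables, as in that question. The other is to allow simple graphs of large treedepth, such as paths and trees: the relevant hardness result needs treewidth two (Ganian and Ordyniak 2018). There are reasons to expect the second improvement. Continuous quadratic programming over a box is strongly NP-hard at treewidth two but polynomial on forests (Del Pia and Khajavirad 2026). Moreover, on a path a single integer separates the left part of the instance from the right part, and no constraint can set a variable to the sum of two others.

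**Our Results.** We rule out both improvements and locate the coefficient size at which hardness begins (see Table 1).

*Setting 1: No Constraints.* Our main result is NP-hardness on paths with maximum coefficient three and a strictly convex objective. On trees we obtain maximum coefficient two. Instances with maximum coefficient one are polynomial on every graph, by classical facts about root lattices. For each fixed coefficient bound of at least three we also obtain a dichotomy: a subgraph-closed class of graphs is tractable if it has bounded treedepth, and NP-hard otherwise.

*Setting 2: Linear Constraints.* Constraints of the form $x=y$ already make the problem NP-hard on trees of treedepth three with maximum coefficient one. On paths, we prove NP-hardness for maximum coefficient two and give a polynomial-time algorithm for maximum coefficient one. The algorithm assumes neither convexity nor bounded domains.

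| Setting | Paths | Trees | Bounded treedepth |
|---|---|---|---|
| No constraints | 2 or 3 | **2** | none (**FPT**) |
| Linear constraints | **2** | **1** | **1** (treedepth 3) |

Table 1: The least maximum coefficient at which IQP is NP-hard, assuming P ≠ NP. Columns describe the mixed primal graph. Linear terms of the objective count towards the maximum coefficient.

**Related Work.** Unconstrained strictly convex IQP is the closest vector problem, which is NP-hard in general (van Emde Boas 1981). Integer feasibility is NP-hard on stars when coefficients are unbounded (Lagarias 1985). Briański et al. (2025) proved it NP-hard for matrices with entries bounded by eight in which each variable occurs in at most two consecutive constraints. There, the path is formed by the constraints rather than by the variables.

On the positive side, closest vectors can be found in polynomial time when the Gram matrix is diagonally dominant and has nonpositive off-diagonal entries (McKilliam, Grant, and Clarkson 2014). Our hard tridiagonal matrices satisfy the second condition, so the first cannot be dropped even on a path.

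## Preliminaries

### Integer Quadratic Programming

An instance consists of linear inequalities with integer data and a polynomial $f(x)=q(x)+c\cdot x$ with integer coefficients, where $q$ is a quadratic form. The task is to **minimize** $f$ over the feasible integer points, or to report that the instance is infeasible or unbounded. An equation stands for two inequalities. We write $H$ for the Hessian of $q$, so that $x^\top Hx=2q(x)$.

The *maximum coefficient* is the largest absolute value of a coefficient of $f$ or of a number in a constraint. Eiben et al. do not count the entries of $c$. Our hardness results therefore hold under their convention too, and we say explicitly which algorithms allow arbitrary $c$.

Without constraints, $f$ is bounded below exactly when $H$ is positive semidefinite and $Hx^*=-c$ has a solution. Indeed, otherwise some integer vector $x$ has $q(x)<0$, or has $Hx=0$ and $c\cdot x<0$. The condition can be tested in polynomial time. If it holds, then $f(x)=f(x^*)+q(x-x^*)$. For positive definite $H$, minimizing $f$ thus means finding a closest vector in a lattice with Gram matrix $H$.

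**Proposition 1** (Lokshtanov 2015; see Eiben et al. 2019, Proposition 2). *IQP is fixed-parameter tractable parameterized by the number of variables and the largest absolute value of a coefficient in $q$ or on the left-hand side of a constraint.*

### Structural Parameters

A graph has *treedepth* at most $k$ if its vertices can be arranged in a rooted forest with at most $k$ levels so that every edge joins a vertex to an ancestor. Such a graph is $k$-colorable and has no path on $2^k$ vertices. Conversely, a graph with no path on $k+1$ vertices has treedepth at most $k$ (Nešetřil and Ossona de Mendez 2012).

## Programs with One Register

Three of our reductions start from the same problem. An *instruction* is one of the following relations between the old value $x$ and the new value $y$ of an integer register:

$$\mathsf{double}: y=2x,\qquad \mathsf{halve}: x=2y,\qquad \mathsf{triple}: y=3x,$$

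$$\mathsf{opt}_d: y-x\in\{0,d\}\qquad (d\in\{-1,0,1\}).$$

Note that $\mathsf{halve}$ cannot be executed on an odd value. A *program* is a sequence of $m$ instructions. A *run* is a sequence of integers $x_0,\dots,x_m$ such that $x_0=1$ and each pair $(x_{i-1},x_i)$ satisfies the $i$-th instruction.

**Lemma 2.** *It is NP-hard to decide whether a program has a run.*

The difficulty is to make one binary choice control a large addition when there is no second register in which to remember it. We use parity to force many small choices to agree. The digits below are a signed variant of the base-$3/2$ numeration of Akiyama, Frougny, and Sakarovitch (2008).

**Lemma 3.** *Let $N\ge1$, $T=2N$ and $1\le A\le 2^N$ be integers. In time polynomial in $N$ one can construct a program of length $4T+1$ whose possible final values, from any initial value $x$, are exactly $3^Tx$ and $3^Tx+A$.*

*Proof.* Set $R_T=A$. For $i=T-1,\dots,0$, let $R_i$ be the integer nearest to $2R_{i+1}/3$, and put
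$$d_i=2R_{i+1}-3R_i\in\{-1,0,1\}.$$
Every $R_i$ is positive, and $R_i-1\le\frac23(R_{i+1}-1)$. Hence $R_0-1\le(4/9)^N2^N<1$, and so $R_0=1$.

The program executes $\mathsf{double}$ $T$ times and then $\mathsf{opt}_1$, which adds some $b\in\{0,1\}$. It continues with rounds $i=0,\dots,T-1$, where round $i$ consists of $\mathsf{triple}$, $\mathsf{opt}_{d_i}$, $\mathsf{halve}$.

We claim that after $i$ rounds the register holds $3^i2^{T-i}x+bR_i$. This is true for $i=0$. If $\mathsf{opt}_{d_i}$ adds $b'd_i$ with $b'\in\{0,1\}$, then the value to be halved is
$$3^{i+1}2^{T-i}x+2bR_{i+1}+(b'-b)d_i.$$
It is even exactly when $(b'-b)d_i=0$, and halving then gives the claimed value. The choice $b'=b$ is always available. Taking $i=T$ proves the lemma. □

**Example 4.** For $T=4$ and $A=4$ the digits $d_i$ are $-1,1,0,-1$. The rounds take the register through the values $16x+b$, $24x+b$, $36x+2b$, $54x+3b$ and $81x+4b$.

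*Proof of Lemma 2.* We reduce from SUBSET SUM (Garey and Johnson 1979), with positive items $a_1,\dots,a_n$ and positive target $t$. We may assume that $t$ is odd: otherwise, double all items, add an item $1$, and use the target $2t+1$.

Let $N$ be least with $2^N>t+\sum_j a_j$, and let $T=2N$. Choose $A_j\in\{1,\dots,2^N\}$ with
$$tA_j\equiv-3^{jT}a_j\pmod{2^N}.$$
Concatenate the programs of Lemma 3 for $A_1,\dots,A_n$, and append $N$ copies of $\mathsf{halve}$. The possible values before these last instructions are
$$X=3^{nT}+\sum_j b_jA_j3^{(n-j)T},\qquad b\in\{0,1\}^n.$$
A run exists if and only if $2^N$ divides one of them. Now
$$tX\equiv3^{nT}\Big(t-\sum_jb_ja_j\Big)\pmod{2^N}.$$
Since $t$ and $3$ are odd, the choice of $N$ shows that $2^N$ divides $X$ exactly when $\sum_jb_ja_j=t$. □

## No Constraints

We begin with our main result.

**Theorem 5.** *IQP without constraints is NP-hard, even if $H$ is positive definite and the minimum is promised to be $0$ or $-1$, in each of the following cases:*

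1. *the mixed primal graph is a path and the maximum coefficient is at most three;*
2. *the mixed primal graph is a tree and the maximum coefficient is at most two.*

Since $f(0)=0$, it is hard even to decide whether the all-zero assignment can be improved.

A *gadget* for an instruction is a quadratic polynomial $g$ in $x$, $y$ and some internal variables. It must have integer coefficients and no constant term, and satisfy:

- **G1** $g\ge0$ at all integer points.
- **G2** Integers $x,y$ satisfy the instruction if and only if $g=0$ for some integer values of the internal variables.
- **G3** The quadratic part of $g$ is positive semidefinite, and its only real zero with $x=0$ is the origin.

For example, $(y-x)(y-x-d)$ is a gadget for $\mathsf{opt}_d$. Given a program, let $g_i$ be a gadget for its $i$-th instruction, with $x=x_{i-1}$, $y=x_i$ and fresh internal variables. Set
$$f=x_0^2-2x_0+\sum_{i=1}^m g_i.\tag{1}$$

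**Lemma 6.** *The Hessian of (1) is positive definite. The integer minimum of (1) is $-1$ if the program has a run, and $0$ otherwise.*

*Proof.* The quadratic part is a sum of positive semidefinite forms. At a real zero we have $x_0=0$, and applying G3 to $g_1,\dots,g_m$ in order shows that all variables vanish.

At integer points, $f+1=(x_0-1)^2+\sum_i g_i$ is a nonnegative integer. By G1 and G2, it can vanish exactly when a run exists. It equals $1$ at the origin. □

It remains to find gadgets with small coefficients. We use squares with fractional weights, chosen so that the fractions add up to integers. The forms $h_2$ and $h_3$ below are the classical semidefinite forms of the extended Dynkin diagrams $\tilde D_4$ and $\tilde E_6$.

*Proof of Theorem 5.* Take a program from Lemma 2 and insert $\mathsf{opt}_0$ before every instruction. This does not affect the existence of a run. For $\mathsf{opt}_d$ we use the gadget above.

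For the first case, define
$$\begin{aligned}
p_2&=\tfrac12(2x-u)^2+\tfrac16(3u-2v)^2+\tfrac1{12}(4v-3w)^2+\tfrac14(w-2y)^2\\
&=2x^2-2xu+2u^2-2uv+2v^2-2vw+w^2-wy+y^2,\\[4pt]
p_3&=\tfrac12(2x-u)^2+\tfrac16(3u-2v)^2+\tfrac1{12}(2v-3w)^2+\tfrac14(3w-2y)^2\\
&=2x^2-2xu+2u^2-2uv+v^2-vw+3w^2-3wy+y^2.
\end{aligned}$$
In the order $(x,u,v,w,y)$, the real zeros of $p_2$ are the multiples of $(1,2,3,4,2)$. Those of $p_3$ are the multiples of $(1,2,3,2,3)$. Hence these forms are gadgets for $\mathsf{double}$ and $\mathsf{triple}$. Exchanging $x$ and $y$ in $p_2$ gives a gadget for $\mathsf{halve}$.

Each gadget is a path with ends $x$ and $y$, so the graph of (1) is a path. Whenever two gadgets share a variable, one of them is a gadget for $\mathsf{opt}_0$. The square of that variable therefore has coefficient at most $1+2=3$, and its linear coefficient has absolute value at most one. The coefficients of $x_0^2$ and $x_0$ are $2$ and $-2$. Every other coefficient comes from a single gadget and has absolute value at most three.

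For the second case, identify $x$ with $z_1$ in
$$\begin{aligned}
h_2&=\sum_{j=1}^4\tfrac14(y-2z_j)^2=y^2+\sum_{j=1}^4(z_j^2-yz_j),\\
h_3&=\sum_{j=1}^3\Big(\tfrac1{12}(2y-3w_j)^2+\tfrac14(w_j-2z_j)^2\Big)\\
&=y^2+\sum_{j=1}^3(w_j^2+z_j^2-yw_j-w_jz_j).
\end{aligned}$$
The form $h_2$ vanishes exactly when $y=2x$ and all $z_j=x$. The form $h_3$ vanishes exactly when $y=3x$, all $w_j=2x$ and all $z_j=x$. We again obtain gadgets for $\mathsf{double}$, $\mathsf{triple}$ and, by exchanging $x$ and $y$ in $h_2$, for $\mathsf{halve}$.

These gadgets are trees, so the graph of (1) is a tree. Within each gadget all squares have coefficient one. The same count as before now gives maximum coefficient two.

In both cases the theorem follows from Lemmas 2 and 6. □

The digits $d_i$ affect only linear terms. Thus the lattice in this reduction depends only on $n$ and $N$, and the SUBSET SUM instance is encoded entirely in the target point.

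The second case of Theorem 5 is optimal. The next statement is essentially the classical fact that root lattices can be decoded efficiently (Conway and Sloane 1999, Chapter 20). We include a proof for arbitrary generating sets.

**Proposition 7.** *IQP without constraints is solvable in polynomial time if all coefficients of $q$ lie in $\{-1,0,1\}$. The graph and the vector $c$ may be arbitrary.*

*Proof.* Assume that $f$ is bounded below, and put $\langle r,s\rangle=r^\top Hs$. A variable $x_i$ with $q(e_i)=0$ then does not occur in $f$, so we may assume that $q(e_i)=1$ for all $i$. The function $f$ is well defined on $L=\mathbb Z^n/(\mathbb Z^n\cap\ker H)$.

Witt's theorem states that a positive definite integral lattice generated by vectors of squared length two is an orthogonal sum of root lattices of types $A$, $D$ and $E$ (Conway and Sloane 1999, Chapter 4). Hence $L$ has $O(n^2)$ vectors with $q=1$.

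Let $\Phi\subseteq L$ be the smallest set that contains all $\pm e_i$ and contains $r+s$ whenever $r,s\in\Phi$ and $\langle r,s\rangle=-1$. All its elements have $q=1$, so it can be computed in polynomial time.

Write any $w\in L$ as a sum $\sum_jr_j$ of as few elements of $\Phi$ as possible. Then $\langle r_j,r_k\rangle\ge0$ for $j\ne k$. Indeed, a pair with product $-1$ could be merged, and by Cauchy–Schwarz a pair with a smaller product would cancel. Consequently,
$$f(x+w)-f(x)\ge\sum_j\big(f(x+r_j)-f(x)\big).$$
So every nonoptimal $x$ is improved by some element of $\Phi$.

Start by rounding a real minimizer $x^*$ to a nearest integer point $x$. Then $f(x)-f(x^*)=q(x-x^*)\le n^2$, and at most $n^2$ improvements reach an optimum. □

We can also identify the graphs on which larger coefficients can be handled.

**Theorem 8.** *IQP without constraints is fixed-parameter tractable parameterized by the treedepth $k$ of the mixed primal graph and a bound $\Delta\ge1$ on the absolute values of the coefficients of $q$. The vector $c$ may be arbitrary.*

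*Proof.* We may assume that $q$ is positive semidefinite. Let $v$ be a vertex of degree $D$. Since the graph is $k$-colorable, $v$ has an independent set $I$ of at least $D/k$ neighbors.

Set $x_v=2\Delta$. For $u\in I$, choose $x_u=\pm1$ so that the term containing $x_ux_v$ is negative. Set all other variables to zero. Then
$$0\le q(x)\le4\Delta^3-2\Delta|I|+\Delta|I|,$$
so $D\le4\Delta^2k$. As there is no path on $2^k$ vertices, the size of every component is bounded in terms of $k$ and $\Delta$. We apply Proposition 1 to each component. □

A subgraph-closed class of unbounded treedepth contains all paths. Theorems 5 and 8 therefore give:

**Corollary 9.** *Fix $\Delta\ge3$ and a subgraph-closed class $\mathcal G$. IQP without constraints, with maximum coefficient at most $\Delta$ and mixed primal graph in $\mathcal G$, is solvable in polynomial time if $\mathcal G$ has bounded treedepth. Otherwise it is NP-hard.*

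## Constraints on Trees

Theorem 8 fails once variables may be required to be equal. This settles the first question of Eiben et al. (2019).

**Theorem 10.** *IQP is NP-hard even if the maximum coefficient is one, all constraints have the form $v=v'$, and the mixed primal graph is a tree of treedepth at most three.*

We first show that the objective can penalize a single residue class.

**Lemma 11.** *For integers $p\ge2$ and $0\le a<2p$, one can construct in time polynomial in $p$ a number $K$ and a quadratic polynomial $F(x,y_1,\dots,y_r)$ with the following properties. Its coefficients are integers bounded by a polynomial in $p$, its mixed terms are exactly the terms $-xy_j$, and for every integer $x$,*
$$\min_{y\in\mathbb Z^r}F(x,y)=\begin{cases}K+4p&\text{if }x\equiv a\pmod{2p},\\K&\text{otherwise.}\end{cases}$$

*Proof.* Let $D(z)$ be the squared distance from $z$ to $2p\mathbb Z$. For an integer $s$, the polynomial
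$$F_s=(x-s)^2+\sum_{j=1}^{4p}\big(py_j^2-(x-s)y_j\big)=\frac1{4p}\sum_{j=1}^{4p}(x-s-2py_j)^2$$
has minimum $D(x-s)$ over integer $y$.

The function $D$ has period $2p$ and equals $z^2$ on $[-p,p]$. Hence, for integer $z$,
$$2D(z)-D(z-1)-D(z+1)=\begin{cases}4p-2&\text{if }z\equiv p\pmod{2p},\\-2&\text{otherwise.}\end{cases}$$
Also, the sum of $D$ over any $2p$ consecutive integers is a constant $S$.

Let $F$ be a sum of copies of $F_s$ for $a<s\le a+2p$, each copy with fresh $y$-variables. Take three copies for $s=a+p$, none for $s=a+p\pm1$, and one for every other $s$. With $z=x-a-p$, the minimum of $F$ is $S+2D(z)-D(z-1)-D(z+1)$. The lemma follows with $K=S-2$. □

*Proof of Theorem 10.* We reduce from 3-COLORABILITY, using the Chinese remainder encoding that goes back to Stockmeyer and Meyer (1973). Assign to the $n$ vertices $v$ the first $n$ odd primes $p_v$. For each edge $uv$, forbid every residue $a$ modulo $2p_up_v$ unless $a\bmod p_u$ and $a\bmod p_v$ are distinct elements of $\{0,1,2\}$. The graph is 3-colorable if and only if some integer $x$ avoids all forbidden residues.

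Add up the polynomials of Lemma 11 for all forbidden residues, letting them share only $x$. The minimum equals the sum of the numbers $K$ exactly when the graph is 3-colorable. Remove the constant term and adjust this threshold accordingly.

The mixed primal graph is now a star with center $x$, and all mixed coefficients are $-1$. Each remaining term has the form $\alpha v^e$ with $e\in\{1,2\}$ and $|\alpha|$ polynomially bounded. Replace it by $|\alpha|$ new variables $v'$, each with the constraint $v'=v$ and the term $\operatorname{sgn}(\alpha)(v')^e$. This only attaches leaves to vertices of the star. The resulting tree, rooted at $x$, has at most three levels. □

## Constraints on Paths

**Theorem 12.** *On instances whose mixed primal graph is a path, IQP is NP-hard for maximum coefficient two. It is solvable in polynomial time for maximum coefficient one, where linear terms are counted.*

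We prove hardness first. The idea is to replace tripling by a penalty built from doublings.

**Lemma 13.** *IQP is NP-hard on paths with maximum coefficient two.*

*Proof.* Take a program of length $m$. All values in a run have absolute value at most $3^m$. Write $x_0=1$ and all instructions other than $\mathsf{triple}$ as linear constraints.

Let $k=3m$. For a $\mathsf{triple}$ instruction from $x$ to $y$, create a path $u_0,\dots,u_k,w_k,\dots,w_0,y$, where $u_0$ is the variable $x$. Impose $w_0=y$, and impose $u_{j+1}=2u_j$ and $w_{j+1}=2w_j$ for $j<k$. Add to the objective
$$u_k^2+2u_{k-1}^2-u_kw_k+y^2+2\sum_{j=0}^{k-2}w_j^2.$$
All coefficients have absolute value at most two. At feasible points this expression equals
$$\frac{4^k}{6}(y-3x)^2+\frac{y^2}{3}.$$
A run therefore gives a feasible point of value at most $m9^m/3<4^k/6$. If there is no run, every feasible point violates some $\mathsf{triple}$ instruction and has value at least $4^k/6$. □

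For the algorithm, we show that a polynomial range of values suffices.

**Lemma 14.** *Consider an instance on a path with $n$ variables and maximum coefficient one.*

1. *If it has an optimal solution, then it has one with $\|x\|_\infty\le5n^4$, and the optimum is at least $-75n^9$.*
2. *If it is unbounded, then it has a feasible point with $\|x\|_\infty\le520n^9$ and $f(x)<-75n^9$.*

*Proof.* Number the variables along the path. Every constraint reads $a\cdot x\le b$, where $|b|\le1$ and $a\cdot x$ is $\pm x_i$ or $\pm x_i\pm x_{i+1}$. The absolute values in each row of $H$ sum to at most four. At integer points, $|f(x)|\le3n\|x\|_\infty^2$.

Let $B$ be an interval of indices on which an integer vector $x$ has no zero entry. We use the following notation:

- $\sigma$ is the sign vector of $x$ on $B$, extended by zeros;
- $\mu=\min_{i\in B}|x_i|$ and $s=\max_{i\in B}|x_i|-\mu$;
- $x_L$ and $x_R$ are the entries adjacent to $B$, taken as zero if absent.

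With $g(y)=\sigma\cdot(Hy+c)$ we have
$$f(y+t\sigma)=f(y)+tg(y)+t^2q(\sigma).\tag{2}$$
Split $x$ into $\mu\sigma$, a remainder on $B$ with entries at most $s$ in absolute value, and the part outside $B$. This gives
$$g(x)\ge2\mu q(\sigma)-4ns-|x_L|-|x_R|-n.$$
By (2), $f(x-\sigma)>f(x)$ means $g(x)<q(\sigma)$. Therefore,
$$f(x-\sigma)>f(x)\ \text{ and }\ q(\sigma)\ge1\quad\Longrightarrow\quad2\mu\le|x_L|+|x_R|+4ns+n.\tag{3}$$

*Part 1.* Choose an optimal $x$ of least $\ell_1$-norm. Cut the path wherever $|x_i|$ and $|x_{i+1}|$ differ by at least two. Let $B_1,\dots,B_r$ be the resulting intervals, let $\mu_j=\min_{i\in B_j}|x_i|$, and set $\mu_0=\mu_{r+1}=0$. Each interval has $s<n$.

Suppose that $\mu_j\ge2$, and take $B=B_j$. Every constraint with $a\cdot\sigma\ne0$ has $|a\cdot x|\ge2|a\cdot\sigma|$. Since $a\cdot x\le1$, the value $a\cdot x$ is negative, and $a\cdot(x\pm\sigma)\le-1$. So both $x+\sigma$ and $x-\sigma$ are feasible.

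The choice of $x$ gives $f(x+\sigma)\ge f(x)$ and $f(x-\sigma)>f(x)$. Adding these yields $q(\sigma)\ge1$. By (3),
$$2\mu_j\le\mu_{j-1}+\mu_{j+1}+8n^2.$$
This inequality also holds when $\mu_j\le1$. Thus the sequence $\mu_j-4n^2j(r+1-j)$ is convex and vanishes at both ends, so it is nonpositive. We obtain $\mu_j\le4n^4$ and $\|x\|_\infty\le5n^4$. The bound on the optimum follows.

*Part 2.* For each positive integer $M$, choose a feasible $x$ of least $\ell_1$-norm with $f(x)\le-M$. These norms tend to infinity. Pass to a subsequence on which the signs are fixed, a fixed index attains $\|x\|_\infty$, and each difference $\|x\|_\infty-|x_i|$ is constant or tends to infinity.

Let $B$ be the maximal interval around that index on which the differences are constant. Then $\sigma$ and $s$ are fixed, while $\mu$, $\mu-|x_L|$ and $\mu-|x_R|$ tend to infinity.

If a constraint has $a\cdot\sigma\ne0$, then $a\cdot x$ diverges with the sign of $a\cdot\sigma$, and this sign must be negative. Hence adding $\sigma$ to any feasible point preserves feasibility, and $x-\sigma$ is feasible for large $M$. Minimality gives $f(x-\sigma)>f(x)$. The conclusion of (3) fails for large $M$, so we may fix a feasible $x$ with
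$$g(x)<q(\sigma)\le0.$$

We next find a small feasible point at which $g$ is negative. Let $0=\theta_0<\dots<\theta_h$ be the distinct values among $0,|x_1|,\dots,|x_n|$. For $j\ge1$, let $\tau_j$ be the sign vector of $x$ on $\{i:|x_i|\ge\theta_j\}$, and put $\delta_j=\theta_j-\theta_{j-1}$. Then $x=\sum_j\delta_j\tau_j$.

Replacing each $\delta_j\ge2$ by any integer that is at least two preserves feasibility. To see this, note that for each constraint the nonzero numbers $a\cdot\tau_j$ have a common sign. If one of them has $\delta_j\ge2$, this sign is negative, and the new left-hand side is at most $-2$. Otherwise the left-hand side does not change.

In particular, $z=\sum_j\min(\delta_j,2)\tau_j$ is feasible. It satisfies $\|z\|_\infty\le2n$ and $|g(z)|\le9n^2$. If $g(z)<0$, put $z'=z$. Otherwise $g(x)<g(z)$, so some $j$ with $\delta_j>2$ has $\sigma^\top H\tau_j\le-1$, and we put $z'=z+10n^2\tau_j$.

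In both cases $z'$ is feasible, $\|z'\|_\infty\le12n^2$ and $g(z')\le-1$. By (2), the feasible point $z'+508n^9\sigma$ has value at most $432n^5-508n^9<-75n^9$. □

*Proof of Theorem 12.* Hardness is Lemma 13. For maximum coefficient one, minimize $f$ over the feasible points with $\|x\|_\infty\le520n^9$ by dynamic programming along the path. By Lemma 14, the instance is infeasible if there is no such point, and unbounded if the minimum is below $-75n^9$. Otherwise the computed point is optimal. □

Unlike our other algorithms, this one needs the bound on $c$. Under the convention of Eiben et al., the corresponding entry of Table 1 becomes one.

**Proposition 15.** *IQP is NP-hard on paths if $c$ is arbitrary and all other coefficients lie in $\{-1,0,1\}$.*

*Proof.* Let positive integers $a_1,\dots,a_n$ with sum $A$ be an instance of PARTITION (Garey and Johnson 1979). On the path $x_0,y_1,z_1,x_1,\dots,y_n,z_n,x_n$, impose $|y_i|\le x_{i-1}$ and $|z_i|\le x_i$. Minimize one half of
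$$(x_0-A)^2+(x_n-A)^2+\sum_{i=1}^n\Big((x_{i-1}^2-y_i^2)+(z_i-y_i-a_i)^2+(x_i^2-z_i^2)\Big).$$
The objective has quadratic part $\sum_i x_i^2-\sum_i y_iz_i$ and integer linear coefficients. Its constant term can be moved into the threshold.

Every summand is nonnegative at feasible points. All of them vanish exactly when $x_0=x_n=A$, $y_i=\pm x_{i-1}$, $z_i=y_i+a_i$ and $x_i=|z_i|$. In that case, induction gives $x_{i-1}\ge a_i+\dots+a_n$ and $x_i=x_{i-1}\pm a_i$, with the sign used for $y_i$. So the value zero is attained if and only if $\sum_i\pm a_i=0$ for some choice of signs. □

## Concluding Notes

With bounded coefficients and unbounded domains, neither acyclicity nor bounded treedepth of the mixed primal graph makes IQP tractable, unless P = NP. Two questions remain.

1. Is IQP without constraints NP-hard on paths with maximum coefficient two? This is the one entry of Table 1 that we have not determined. Our gadgets do not reach it. The form $p_3$ has a kernel vector with end entries $1$ and $3$. If all mixed coefficients lie in $\{\pm1,\pm2\}$, then solving the kernel equations from the end with entry $3$ puts every entry in $3\mathbb Z[1/2]$, which does not contain $1$.
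2. Can the distance to a closest vector be approximated within a constant factor in polynomial time for tridiagonal Gram matrices with bounded integer entries? Theorem 5 excludes only its exact computation.

## References

Akiyama, S.; Frougny, C.; and Sakarovitch, J. 2008. Powers of rationals modulo 1 and rational base number systems. *Israel J. Math.* 168:53–91.

Briański, M.; Lassota, A.; Pekárková, K.; Pilipczuk, M.; and Reuter, J. 2025. On integer programs that look like paths. arXiv:2510.22430.

Conway, J. H., and Sloane, N. J. A. 1999. *Sphere Packings, Lattices and Groups*. Third edition. Springer.

Del Pia, A., and Khajavirad, A. 2026. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595.

Eiben, E.; Ganian, R.; Knop, D.; and Ordyniak, S. 2019. Solving integer quadratic programming via explicit and structural restrictions. In *Proc. AAAI 2019*.

Ganian, R., and Ordyniak, S. 2018. The complexity landscape of decompositional parameters for ILP. *Artificial Intelligence* 257:61–71.

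Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability*. W. H. Freeman.

Lagarias, J. C. 1985. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.* 14(1):196–209.

Lokshtanov, D. 2015. Parameterized integer quadratic programming: Variables and coefficients. arXiv:1511.00310.

McKilliam, R. G.; Grant, A.; and Clarkson, I. V. L. 2014. Finding a closest point in a lattice of Voronoi's first kind. *SIAM J. Discrete Math.* 28(3):1405–1422.

Nešetřil, J., and Ossona de Mendez, P. 2012. *Sparsity: Graphs, Structures, and Algorithms*. Springer.

Stockmeyer, L. J., and Meyer, A. R. 1973. Word problems requiring exponential time. In *Proc. STOC 1973*, 1–9.

van Emde Boas, P. 1981. Another NP-complete partition problem and the complexity of computing short vectors in a lattice. Technical Report 81-04, University of Amsterdam.
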